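# ON FORCED COALESCENCE OF INTERIOR EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many parameters an affine family of real symmetric $n\times n$ matrices must have for $r$ prescribed consecutive eigenvalues to coalesce somewhere. Suppose that $p$ eigenvalues lie above this group and $s$ below it, and put $\kappa=r(r+1)/2-1$. For arbitrary families, with directions linearly independent modulo the identity, the number is exactly $\kappa+(r-1)(p+s)+ps$. For generic families it lies between $\mu-r+2$ and $4\mu+2r\log_2(2n)$, where $\mu=\kappa+(r-1)|p-s|$. It is thus governed by the distance of the group from the center of the spectrum. For $r=2$ the generic number is $|p-s|+O(\log n)$. Finally, we determine exactly how many parameters make every local minimizer of Fan's coalescence function a zero, for almost every family.

## 1. Introduction

Smooth methods of eigenvalue optimization work on the set where a group of eigenvalues coalesces. Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices, let
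$$\mathcal A(x)=A_0+x_1A_1+\dots+x_mA_m,\qquad A_i\in\mathcal S_n, \tag{1.1}$$
and let $\lambda_1(x)\ge\dots\ge\lambda_n(x)$ be the eigenvalues of $\mathcal A(x)$. For $1\le p+1<q\le n$, Shapiro and Fan [19] consider
$$V(p,q)=\{x:\lambda_p(x)>\lambda_{p+1}(x)=\dots=\lambda_q(x)>\lambda_{q+1}(x)\},$$
where $\lambda_0=+\infty$ and $\lambda_{n+1}=-\infty$. Throughout we write
$$r=q-p,\qquad s=n-q,\qquad g=|p-s|,\qquad \kappa=\tfrac12r(r+1)-1,\qquad \mu=\kappa+(r-1)g .$$
They show that, for almost every $A_0$, the set $V(p,q)$ is a manifold of codimension $\kappa$, and hence is empty if $m<\kappa$. This dimensionality condition does not depend on the position of the group in the spectrum. We study the converse question. How large must $m$ be for $V(p,q)$ to be nonempty, and how does this depend on the position?

At the ends of the spectrum the answer is classical. Friedland and Loewy [11] proved that, for $r<n$, every linear subspace of $\mathcal S_n$ of dimension $\kappa+(r-1)(n-r)$ contains a nonzero matrix whose largest eigenvalue is at least $r$-fold, and that this is sharp. The rank bounds of Barvinok [4] and Pataki [16] give the affine version. Pataki also bounded from below the multiplicity of $\lambda_k$ at extreme minimizers of $\lambda_1+\dots+\lambda_k$. In particular, $\lambda_k=\lambda_{k+1}$ there if $m>k(n-k)$.

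A second line of work leaves the position free, and then far fewer parameters suffice. Lax [14] and Friedland, Robbin and Sylvester [12] treated double eigenvalues. Falikman, Friedland and Loewy [9] treated higher multiplicities for special values of $n$.

We show that in the interior of the spectrum the Friedland–Loewy number splits into three thresholds.

(i) The equality $\lambda_{p+1}=\lambda_q$ is attained in every family with $I,A_1,\dots,A_m$ linearly independent if and only if $m$ is at least
$$m_{\rm all}=\kappa+(r-1)(p+s)+ps .$$

(ii) Let $m_{\rm gen}$ be the least $m$ such that $V(p,q)\ne\emptyset$ for almost every $(A_0,\dots,A_m)$. Then
$$\mu-r+2\le m_{\rm gen}\le4\mu+2r\log_2(2n).$$
For $r=2$ we have $g+2\le m_{\rm gen}\le g+22\log_2n$.

(iii) The function $\sum_{p<i,j\le q}(\lambda_i-\lambda_j)^2$, used in Fan's algorithm [10], [19], vanishes at all of its local minimizers for almost every family if and only if $m$ is at least
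$$m_{\rm loc}=\kappa+(r-1)\max(p,s)+\min(p,s).$$

Thus moving the group toward the center of the spectrum increases $m_{\rm all}$ but decreases $\mu$. For the crossing $\lambda_{449}=\lambda_{450}$ with $n=960$, our results give $m_{\rm gen}=64$, $m_{\rm loc}=960$ and $m_{\rm all}=229440$. For $r\ge3$ we do not determine the best constant in (ii).

In §2 we characterize $m_{\rm gen}$ by applying transversality at infinity. Statement (i) is proved in §3 by convexity, statement (ii) in §§4 and 5 by topological methods, and statement (iii) in §6. The Appendix contains an estimate needed in §5.

## 2. Transversality at infinity

We first recall some facts from [19, §§2, 3]. The matrices whose eigenvalues satisfy the conditions defining $V(p,q)$ form a manifold $W(p,q)\subset\mathcal S_n$. Let $\mathcal A$ be a smooth mapping with $\mathcal A(x)\in W(p,q)$, and let the columns of $E$ be an orthonormal basis of the corresponding eigenspace. Transversality at $x$ means that the traceless part of $E^T(d\mathcal A(x)h)E$ ranges over all traceless matrices in $\mathcal S_r$ as $h$ varies.

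We call $\mathcal A$ *transversal* if it is everywhere transversal to all the manifolds $W(p',q')$. For any $A_1,\dots,A_m$, the mapping (1.1) is transversal for almost every $A_0$.

**LEMMA 2.1.** *If $\mathcal A$ is transversal and $\lambda_{p+1}(x)=\lambda_q(x)$, then $x$ belongs to the closure of $V(p,q)$.*

*Proof.* We have $x\in V(p',q')$ for some $p'\le p$ and $q'\ge q$. Let $U(\cdot)$ be the smooth orthonormal frame of the spectral subspace of $\lambda_{p'+1},\dots,\lambda_{q'}$ constructed in [19, §3]. These are the eigenvalues of $U^T\mathcal AU$, whose differential at $x$ is $E^T(d\mathcal A)E$. The traceless part of $U^T\mathcal AU$ therefore vanishes at $x$ and is a submersion there. In any neighborhood of $x$ it takes all sufficiently small traceless values, including values with the required multiplicities. □

Write $\mathcal L(y)=\sum y_iA_i$.

*Definition.* The family (1.1) is *separated* if $tA_0+\mathcal L(y)$ has $\lambda_{p+1}>\lambda_q$ for all $(t,y)\ne0$ with $t\ge0$.

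Since the closed hemisphere is compact, the separated families form an open set. Note also that the property defining $m_{\rm gen}$ persists for all larger $m$, because additional variables can be set to zero.

**PROPOSITION 2.2.** *A separated family with $m$ parameters exists if and only if $m<m_{\rm gen}$.*

*Proof.* If there is a separated family, then $V(p,q)=\emptyset$ on a nonempty open set of families, and so $m<m_{\rm gen}$.

Conversely, let $m<m_{\rm gen}$. The mapping $(y,A_1,\dots,A_m)\mapsto\mathcal L(y)$ is a submersion where $y\ne0$. Hence $\mathcal L$ is transversal on $\mathbb R^m\setminus\{0\}$ for almost every family. We can therefore choose a family with $V(p,q)=\emptyset$ for which both $\mathcal A$ and $\mathcal L$ are transversal. Lemma 2.1 and homogeneity give the required inequality for $t>0$.

If the inequality fails for $t=0$, then by Lemma 2.1 the mapping $\mathcal L$ meets $W(p,q)$, and it does so transversally. By the Implicit Function Theorem, $tA_0+\mathcal L(y)\in W(p,q)$ for some $y$ and some small $t>0$. Then $y/t\in V(p,q)$, a contradiction. □

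Replacing $\mathcal A$ by $-\mathcal A$ interchanges $p$ and $s$. We may therefore assume $p\le s$ when convenient.

## 3. Arbitrary families

The dimension count of [4], [16] bounds a combination of the numbers of positive and negative eigenvalues at an extreme point. To prescribe the two numbers separately, we use edges as well. The next lemma is a variant of the connectedness of the one-skeleton of a convex body [13].

**LEMMA 3.1.** *Let $C$ be a finite dimensional closed convex set containing no line. Let $\Sigma_1,\Sigma_2$ be nonempty closed subsets of $C$, each a union of faces. If $\Sigma_1\cup\Sigma_2$ contains every face of dimension at most one, then $\Sigma_1\cap\Sigma_2\ne\emptyset$.*

*Proof.* Suppose that the two sets are disjoint, and let $F$ be a face of least dimension meeting both. Since $F$ is connected, $\dim F\ge2$. We work in the affine hull of $F$.

Let $\Lambda$ be the set of nonzero linear functionals that are positive on every nonzero recession direction of $F$. This set is convex if $F$ is unbounded, and is the punctured dual space otherwise. In either case it is connected.

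For $\ell\in\Lambda$, the minimizers of $\ell$ on $F$ form a nonempty compact proper face $F_\ell$. This face contains an extreme point. By the minimality of $F$, it therefore meets exactly one of $\Sigma_1,\Sigma_2$. The mapping $\ell\mapsto F_\ell$ is locally bounded and has a closed graph, so the sets
$$\Lambda_i=\{\ell\in\Lambda:F_\ell\cap\Sigma_i\ne\emptyset\}$$
are closed in $\Lambda$. They partition $\Lambda$, and hence one of them, say $\Lambda_1$, is empty.

The set $F\cap\Sigma_1$ contains a nonempty face, and thus an extreme point of $F$. Exposed points are dense among extreme points [17, Thm. 18.6], so $F$ has an exposed point $v\notin\Sigma_2$. Then $v\in\Sigma_1$. A functional with unique minimizer $v$ belongs to $\Lambda_1$, a contradiction. □

**THEOREM 3.2.** *Suppose that $I,A_1,\dots,A_m$ are linearly independent and $m\ge m_{\rm all}$. Then for every $A_0$ there is an $x$ with $\lambda_{p+1}(x)=\lambda_q(x)$, and $V(p,q)\ne\emptyset$ for almost every $A_0$.*

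*If $m<m_{\rm all}$, there are linearly independent $I,A_1,\dots,A_m$ and a nonempty open set of matrices $A_0$ for which $\inf_x(\lambda_{p+1}(x)-\lambda_q(x))>0$.*

*Proof.* Since $n=p+r+s$,
$$m_{\rm all}=\binom{n+1}2-\binom{p+2}2-\binom{s+2}2+1. \tag{3.1}$$
Let $m\ge m_{\rm all}$. The affine space $\mathcal M=\{\mathcal A(x)-\delta I:x\in\mathbb R^m,\ \delta\in\mathbb R\}$ then has codimension at most $\binom{p+2}2+\binom{s+2}2-2$. Consider
$$C=\{(P,Q):P\succeq0,\ Q\succeq0,\ P-Q\in\mathcal M\},$$
and its subsets $\Sigma_1=\{\operatorname{rank}P\le p\}$ and $\Sigma_2=\{\operatorname{rank}Q\le s\}$. These subsets are closed. They are unions of faces, because confining the range of $P$ or of $Q$ to a subspace defines a face. For large $\delta$ they contain $(0,\delta I-A_0)$ and $(A_0+\delta I,0)$, respectively.

Suppose that $(P,Q)\in C$ belongs to neither subset. The pairs of symmetric perturbations supported on the ranges of $P$ and $Q$ form a space of dimension at least $\binom{p+2}2+\binom{s+2}2$. A two-dimensional subspace of them preserves the constraint $P-Q\in\mathcal M$. Thus $(P,Q)$ is the center of a disk contained in $C$, and it lies in no face of dimension at most one.

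By Lemma 3.1 there is a point $(P,Q)\in\Sigma_1\cap\Sigma_2$. The matrix $P-Q=\mathcal A(x)-\delta I$ has at most $p$ positive and at most $s$ negative eigenvalues. Hence $\lambda_{p+1}(x)\le\delta\le\lambda_q(x)$, and equality holds. The assertion about $V(p,q)$ follows from Lemma 2.1.

For the converse, consider the matrices whose leading principal block of order $p+1$ and trailing principal block of order $s+1$ vanish. The two blocks are disjoint. By (3.1), these matrices form a space of dimension $m_{\rm all}-1$, which does not contain $I$. Take independent $A_1,\dots,A_m$ in this space. Let $A_0$ have a positive definite leading block and a negative definite trailing block. By interlacing, there is an $\varepsilon>0$ such that $\lambda_{p+1}(x)\ge\varepsilon$ and $\lambda_q(x)\le-\varepsilon$ for all $x$. □

Consequently, choosing $A_0$ generically does not lower the threshold. The situation changes when the linear part is generic too.

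## 4. Generic families

We begin with the lower bound. The construction adapts to inertia the device, used for rank by Roth [18], of placing a code on each diagonal of a matrix.

**PROPOSITION 4.1.** *There is a separated family with $\mu-r+1$ parameters.*

*Proof.* Assume $p\le s$. For an integer $\sigma$ let
$$P_\sigma=\{(i,j):1\le i<j\le n,\ i<q,\ i+j=\sigma\}.$$
Choose a subspace of $\mathbb R^{P_\sigma}$, of dimension $\max(|P_\sigma|-p,0)$, whose nonzero vectors have at least $p+1$ nonzero entries. For instance, take the values at $|P_\sigma|$ distinct points of the polynomials of degree less than $|P_\sigma|-p$. Let $L$ consist of the symmetric matrices whose entries on each $P_\sigma$ form a vector of the chosen subspace, and whose other entries on and above the diagonal vanish.

Call $(i,j)$ *inner* if $p<i<q$ and $i<j\le n-p$. Suppose that $P_\sigma$ contains inner pairs, and let $(i,j)$ be the one with least $i$. Then $P_\sigma$ also contains the $p$ pairs $(i-l,j+l)$, $1\le l\le p$, which are not inner. So $\dim L$ is at least the number of inner pairs, which is
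$$\sum_{l=1}^{r-1}(r+g-l)=\mu-r+1 .$$

Let $0\ne A\in L$. Take the least $\sigma$ on which $A$ is nonzero, and $p+1$ pairs in $P_\sigma$ carrying nonzero entries. The principal submatrix on these $2p+2$ indices vanishes above its antidiagonal and has no zero on it. It is thus nonsingular with a zero leading block of order $p+1$, so it has $p+1$ positive eigenvalues. By interlacing, $\lambda_{p+1}(A)>0$.

Put $A_0=\operatorname{diag}(I_{q-1},0)$. For $t\ge0$ and $A\in L$, not both zero, we obtain $\lambda_{p+1}(tA_0+A)>0$. Also $\lambda_q(tA_0+A)\le0$, since the trailing block of order $n-q+1$ vanishes. □

For the upper bound we use complex K-theory. Let $\xi$ be the tautological line bundle on $\mathbb{RP}^{m-1}$, and put $\eta=[\xi\otimes\mathbb C]-1$. Then $\eta^2=-2\eta$, and $\eta$ has order $2^{\lfloor(m-1)/2\rfloor}$ in $K(\mathbb{RP}^{m-1})$ [1, §7].

Spectral bundles over projective space appear in [6], [12], and the use of exterior powers to bound the rank of a bundle goes back to Atiyah [3]. In our setting the spectral bundles exist only over parts of the space, whose topology is unknown. We handle this by eliminating the unknown classes with a Padé approximant.

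**LEMMA 4.2.** *Let $Y\subset\mathbb{RP}^{m-1}$ be compact. Suppose that over $Y$ the trivial bundle $\mathbb R^n$ splits as $F\oplus G$, where $F\cong F\otimes\xi$ and $G$ has rank $h<n$. Then*
$$2^{2h+1}\binom{n+h}{2h+1}\,\eta=0\quad\text{in }K(Y).$$

*Proof.* Let $R=K(Y)/(\eta+2)$. Since $(\eta+2)\eta=0$, it suffices to show that the displayed integer vanishes in $R$.

Let $f(t)$ and $P(t)$ be the images in $R[t]$ of $\sum_i[\Lambda^i(F\otimes\mathbb C)]t^i$ and $\sum_i[\Lambda^i(G\otimes\mathbb C)]t^i$. Then $P(0)=1$, $\deg P\le h$, and $f(t)P(t)=(1+t)^n$. In $R$ we have $[\xi\otimes\mathbb C]=-1$, so $F\cong F\otimes\xi$ gives $f(t)=f(-t)$. Hence, in $R[[t]]$,
$$z^nP(t)=P(-t),\qquad z=\frac{1-t}{1+t}. \tag{4.1}$$

Let $J=\{0,\dots,h\}\cup\{n,\dots,n+h\}$, and for $e\in J$ put
$$c_e=\frac{(n-h)(n-h+1)\cdots(n+h)}{\prod_{e'\in J\setminus\{e\}}(e-e')}.$$
These numbers are integers, because for $0\le i\le h$
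$$|c_i|=|c_{n+h-i}|=\binom{n+h}{i}\binom{n-i-1}{h-i}.$$
The sum $\sum_ec_e\binom el$ is the common numerator of the $c_e$ times a divided difference of order $2h+1$ of the polynomial $e\mapsto\binom el$. It is zero for $l\le2h$ and equals $\binom{n+h}{2h+1}$ for $l=2h+1$. Expanding in powers of $z-1=-2t/(1+t)$, we get
$$\sum_{e\in J}c_ez^e=-2^{2h+1}\binom{n+h}{2h+1}t^{2h+1}+O(t^{2h+2}). \tag{4.2}$$

Multiply (4.2) by $(1+t)^hP(t)$. This does not change the coefficient of $t^{2h+1}$. By (4.1), the left side becomes
$$\sum_{i=0}^h\bigl(c_iP(t)+c_{n+i}P(-t)\bigr)(1-t)^i(1+t)^{h-i},$$
a polynomial of degree at most $2h$. That coefficient is therefore zero in $R$. □

**THEOREM 4.3.** *If $m>4\mu+2(r-1)\log_2(2n)$, then for any $A_1,\dots,A_m$ there is a $y\ne0$ such that $\mathcal L(y)$ has $\lambda_{p+1}=\lambda_q$. Moreover,*
$$\mu-r+2\le m_{\rm gen}\le4\mu+2r\log_2(2n). \tag{4.3}$$

*Proof.* Suppose that there is no such $y$. For $\|y\|=1$ and $p<j<q$, put
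$$\Delta_j(y)=\lambda_j(\mathcal L(y))-\lambda_{j+1}(\mathcal L(y)).$$
At every $y$ some $\Delta_j$ is positive. So $\mathbb{RP}^{m-1}$ is covered by the $2(r-1)$ open sets
$$Y_j=\{\Delta_j(y)>0,\ \Delta_j(-y)>0\},\qquad Z_j=\{\Delta_j(y)\ne\Delta_j(-y)\}.$$
Shrink them to compact sets that still cover, keeping the same names.

On $Z_j$ the odd function $\Delta_j(y)-\Delta_j(-y)$ trivializes $\xi$. Hence $\eta$ vanishes there.

On $Y_j$ the spectrum of $\mathcal L(y)$ has gaps after positions $j$ and $n-j$. Let $k=\min(j,n-j)$, and let $\Pi_+(y)$ and $\Pi_-(y)$ be the spectral projections of the $k$ largest and the $k$ smallest eigenvalues. They are continuous, and $\Pi_\pm(-y)=\Pi_\mp(y)$. The range of the even projection $\Pi_++\Pi_-$ is a bundle $F$ over $Y_j$. The odd operator $\Pi_+-\Pi_-$ gives an isomorphism $F\cong F\otimes\xi$. The orthogonal complement of $F$ has rank $h_j=|n-2j|<n$. By Lemma 4.2, the class $D_j\eta$ vanishes on $Y_j$, where
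$$D_j=2^{2h_j+1}\binom{n+h_j}{2h_j+1}.$$

A product of classes, one vanishing on each member of a finite closed cover, is zero. Consequently
$$0=\Bigl(\prod_jD_j\Bigr)\eta^{2r-2}=(-2)^{2r-3}\Bigl(\prod_jD_j\Bigr)\eta .$$
Let $\nu_j$ be the exponent of $2$ in $\binom{n+h_j}{2h_j+1}$. By Kummer's theorem, $\nu_j\le\log_2(2n)$. The order of $\eta$ gives
$$\lfloor(m-1)/2\rfloor\le\sum_j(2h_j+3+\nu_j)-1 .$$
Furthermore,
$$\sum_jh_j\le(r-1)g+\sum_{i=1}^{r-1}|r-2i|\le(r-1)g+\tfrac12(r-1)^2 .$$
Since $4\kappa=2(r-1)^2+6(r-1)$, we conclude that $m\le4\mu+2\sum_j\nu_j$, contrary to the assumption.

The bounds (4.3) now follow from Propositions 2.2 and 4.1. □

In particular, $m_{\rm gen}$ is of order $r(g+r)$ whenever $g+r\ge\log_2n$.

## 5. Double eigenvalues

For $r=2$ the factor $4$ can be removed. We denote by $\rho$ the Radon–Hurwitz function: $\rho(k)=8a+2^b$ if $k$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$.

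**THEOREM 5.1.** *For the crossing $\lambda_k=\lambda_{k+1}$ with $1\le k\le n/2$,*
$$n-2k+2\le m_{\rm gen}\le n-2k+22\log_2n .$$
*The lower bound is attained if $\binom{n-k}{k-1}$ is odd. If $n=2k$, then $m_{\rm gen}=\rho(k)+1$.*

*Proof.* Here $g=n-2k$ and $\mu=g+2$, so the lower bound is part of (4.3).

Take a separated family with $m=m_{\rm gen}-1$ parameters. The spectral subspaces of the $k$ largest eigenvalues form a bundle over the closed hemisphere, which is contractible. On the equator $t=0$ this bundle therefore has a continuous orthonormal frame $u_1(y),\dots,u_k(y)$. The vectors $u_i(-y)$ span the spectral subspace of the $k$ smallest eigenvalues of $\mathcal L(y)$. The $2k$ vectors $u_i(y)\pm u_i(-y)$ are then orthogonal and nonzero. Half of them are even in $y$ and half are odd. Thus, over $\mathbb{RP}^{m-1}$,
$$\mathbb R^n\cong\mathbb R^k\oplus k\xi\oplus G,\qquad\operatorname{rank}G=g. \tag{5.1}$$

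The total Stiefel–Whitney class of $G$ is $(1+w)^{-k}$, where $w=w_1(\xi)$. Hence $b_j=\binom{k+j-1}{j}$ is even for $g<j<m$. If $b_{g+1}=\binom{n-k}{k-1}$ is odd, this gives $m\le g+1$, and the lower bound is attained.

In general, $b_{g+1},\dots,b_{g+k}$ cannot all be even. Otherwise the recurrence of order $k$ for these coefficients would make $(1+w)^{-k}$ a polynomial in $\mathbb F_2[[w]]$. So $m\le g+k=n-k$. The bundle $k\xi\oplus G$ is stably trivial and its rank exceeds the dimension of the base, so it is trivial. The resulting inclusion $k\xi\subset\mathbb R^{n-k}$ gives a continuous map
$$S^{m-1}\times S^{k-1}\to\mathbb R^{n-k}\setminus\{0\}$$
that is odd in each variable. Lemma 7.1, with $\tau=\lfloor\log_2n\rfloor$, yields $m<g+22\tau$. This proves the upper bound.

Finally let $n=2k$. By (5.1), $k\xi$ is stably trivial, and so $m\le\rho(k)$ by the computation of $KO(\mathbb{RP}^{m-1})$ in [1, §7]. Conversely, the Hurwitz–Radon matrices span a $\rho(k)$-dimensional space of $k\times k$ matrices $X$ whose nonzero members are nonsingular. The matrices $\begin{pmatrix}tI&X\\X^T&0\end{pmatrix}$ form a separated family. □

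The last case, which is close to the crossing rule of [12], shows that a logarithmic term is necessary.

## 6. Minimization of Fan's function

We now ask when a point of coalescence can be found by local minimization. Up to normalization, the function used in [10] and [19, §4] is
$$\psi(x)=\sum_{i,j=p+1}^q(\lambda_i(x)-\lambda_j(x))^2=2r\,\varphi(\mathcal A(x))^2 .$$
Here $\varphi=\bigl(\sum_{i\in\mathcal C}(\lambda_i-\bar\lambda)^2\bigr)^{1/2}$, where $\mathcal C=\{p+1,\dots,q\}$ and $\bar\lambda$ is the mean of the $\lambda_i$, $i\in\mathcal C$. The argument below is a second-order dimension count, in the spirit of the analysis of low-rank factorizations in [5].

**THEOREM 6.1.** *If $m\ge m_{\rm loc}$, then for almost every $(A_0,\dots,A_m)$ every local minimizer of $\psi$ is a zero of $\psi$. If $1\le m<m_{\rm loc}$, there is a nonempty open set of families for which $\psi$ has a strict local minimizer with $\psi>0$.*

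*Proof.* Where $\varphi>0$, put $\alpha_i=(\lambda_i-\bar\lambda)/\varphi$ for $i\in\mathcal C$. Then $\alpha_{p+1}>0>\alpha_q$. The function $\varphi$ is smooth on
$$\Omega=\{A:\lambda_p>\lambda_{p+1}>\lambda_q>\lambda_{q+1}\}.$$
At $A\in\Omega$, with orthonormal eigenvectors $e_i$, its gradient is $B=\sum_{i\in\mathcal C}\alpha_ie_ie_i^T$. The formula of [15] for the Hessian of a spectral function gives
$$d^2\varphi(H,H)=\frac{\|H_0\|^2-\langle B,H\rangle^2}{\varphi}+2\sum_{i\in\mathcal C}\sum_{j\notin\mathcal C}\frac{\alpha_i}{\lambda_i-\lambda_j}H_{ij}^2 . \tag{6.1}$$
Here $H_{ij}=e_i^THe_j$, the matrix $H_0$ is the traceless part of $(H_{ij})_{i,j\in\mathcal C}$, and the norm is the Frobenius norm. Suppose that $n_+$ of the $\alpha_i$ are positive and $n_-$ are negative. Since $n_\pm\ge1$ and $n_++n_-\le r$, the positive index of (6.1) is
$$\kappa-1+sn_++pn_-\le m_{\rm loc}-1 . \tag{6.2}$$

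Let $m\ge m_{\rm loc}$. On the set where $\mathcal A(x)\in\Omega$, consider the mapping
$$(x,A_0,\dots,A_m)\mapsto\nabla(\varphi\circ\mathcal A)(x)=(\langle B,A_i\rangle)_{i=1}^m .$$
Adding $\varepsilon B$ to $A_i$ and $-\varepsilon x_iB$ to $A_0$ leaves $\mathcal A(x)$ fixed and changes only the $i$th component, by $\varepsilon$. So the mapping is a submersion. By Sard's theorem, for almost every family all critical points of $\varphi\circ\mathcal A$ in $\mathcal A^{-1}(\Omega)$ are nondegenerate. A local minimizer there would have a positive definite Hessian of order $m$, contradicting (6.2).

It remains to exclude points with $\varphi>0$ at which $\lambda_p=\lambda_{p+1}$ or $\lambda_q=\lambda_{q+1}$. We may assume that $\mathcal A$ is transversal. The directional derivative of $\varphi\circ\mathcal A$ at such a point is
$$\theta(h)=\sum_{i\in\mathcal C}\alpha_i\lambda_i'(x;h).$$
For a maximal block of equal eigenvalues with eigenvector matrix $E$, the $\lambda_i'(x;h)$ are the ordered eigenvalues of $E^T\mathcal L(h)E$.

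A block contained in $\mathcal C$ contributes a linear function to $\theta$. A block straddling the top of $\mathcal C$ contributes a positive multiple of a partial sum of the smallest eigenvalues of $E^T\mathcal L(h)E$. A block straddling the bottom contributes a negative multiple of a partial sum of the largest. The contribution of a straddling block to $\theta(h)+\theta(-h)$ is therefore nonpositive, and it is negative unless $E^T\mathcal L(h)E$ is scalar. By transversality it is negative for some $h$. So $x$ is not a local minimizer.

Now let $m<m_{\rm loc}$. Choose $A_0\in\Omega$ with equality in (6.2). Consider the space spanned by the traceless matrices orthogonal to $B$ in the $\mathcal C\times\mathcal C$ block, together with the matrices $e_ie_j^T+e_je_i^T$ that have positive coefficients in the double sum in (6.1). This space has dimension $m_{\rm loc}-1$ and is orthogonal to $B$, and (6.1) is positive definite on it. Take independent $A_1,\dots,A_m$ in it. Then $x=0$ is a nondegenerate local minimizer with $\psi>0$, and it persists under small perturbations of the family. □

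For $m_{\rm gen}\le m<m_{\rm loc}$, almost every family in this open set thus has both points of coalescence and a spurious local minimizer of $\psi$.

**COROLLARY 6.2.** *We have $m_{\rm gen}\le m_{\rm loc}=\mu+r\min(p,s)$. If $p=0$ or $s=0$, then $m_{\rm gen}=m_{\rm loc}=m_{\rm all}=\mu$.*

*Proof.* For a separated family, $\psi$ is positive and coercive, so it has a minimizer that is not a zero. Since separated families form an open set, Theorem 6.1 shows that there are none with $m_{\rm loc}$ parameters. The inequality follows from Proposition 2.2.

Let $p=0$. Consider the matrices $\begin{pmatrix}tI+Z&X\\X^T&0\end{pmatrix}$ with $t\ge0$, $Z\in\mathcal S_{r-1}$ traceless, and $X$ arbitrary. Each has $\lambda_r\le0$. Each nonzero one has $\lambda_1>0$, because its trace is nonnegative. This is a separated family with $\mu-1$ parameters, so $m_{\rm gen}\ge\mu$. □

Together with (4.3), the corollary shows that $m_{\rm gen}/\mu\to1$ when $(\min(p,s)+1)/(g+r)\to0$. By Theorem 5.1, the same holds for $r=2$ when $g/\log n\to\infty$. We do not know whether it holds for every $r$ when $(g+r)/\log n\to\infty$.

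## 7. Appendix

Here we prove the estimate used in §5. The method, which tests the Euler class in complex cobordism, is that of Astey [2] and Davis [7]. We include a proof because we need a bound uniform in all three dimensions. Two known facts are used.

(a) Let $+_F$ be the formal group law of complex cobordism, and let $[2]$ be its doubling series. Then
$$MU^{\rm even}(\mathbb{RP}^{2a}\times\mathbb{RP}^{2b})=MU^*[x,y]/([2](x),[2](y),x^{a+1},y^{b+1}),$$
where $x,y$ are the Euler classes of the complexifications of the tautological bundles $\xi,\xi'$ (cf. [2]). The complexification of $\xi\otimes\xi'$ has Euler class $x+_Fy$.

(b) There are a complete regular local ring $D$ of dimension two and residue characteristic $2$, a formal group law $F$ over $D$, and generators $x,y$ of the maximal ideal $\mathfrak m$, such that $[2](T)$ is a unit multiple of
$$T(T-x)(T-y)\bigl(T-(x+_Fy)\bigr).$$
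One takes the deformation ring of a formal group of height two with full level $2$ structure [8, Prop. 4.3].

**LEMMA 7.1.** *Let $u,v,w,\tau$ be positive integers with $u,v\le w<2^{\tau+1}$. If there is a continuous map $S^{u-1}\times S^{v-1}\to\mathbb R^w\setminus\{0\}$ that is odd in each variable, then $u+v-w<22\tau$.*

*Proof.* Since $u+v-w\le\min(u,v)$, we may assume $u,v>4\tau$. Let $N$ be the power of two with $2\tau<N\le4\tau$. Let $i,j\ge0$ be the largest multiples of $N$ such that $2i+4\tau<u$ and $2j+2\tau<v$, and put $c=i+j$. Then $c<w$ and $2c\ge u+v-22\tau$. It suffices to show that $2c<w$.

Let $t$ be the exponent of $2$ in $\binom ci$, so that $t\le\tau$. Put $a=i+2t$ and $b=j+t$. Then $2a<u$ and $2b<v$.

Suppose that $2c\ge w$. The given map provides a nowhere zero section of $2c$ copies of $\xi\otimes\xi'$ over $\mathbb{RP}^{2a}\times\mathbb{RP}^{2b}$. Hence $(x+_Fy)^c=0$ in the ring (a). Since the cobordism group law is universal, it follows that in $D$
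$$(x+_Fy)^c\in\mathfrak a:=(x^{a+1},y^{b+1}).$$
We have $x+_Fy=\beta x+y$ with $\beta$ a unit. Rename $\beta x$ as $x$, which changes neither $\mathfrak a$ nor $\mathfrak m$. Then $(x+y)^c\in\mathfrak a$. Comparing the coefficients of $T$ in (b) gives
$$2=(\text{unit})\cdot xy(x+y). \tag{7.1}$$

Modulo $\mathfrak a$, the binomial expansion of $(x+y)^c$ retains only the terms $\binom c{i+d}x^{i+d}y^{j-d}$ with $-t\le d\le2t$. For these, $|d|<N$. If $0<d\le j$, then
$$\binom c{i+d}\Big/\binom ci=\frac j{i+d}\prod_{l=1}^{d-1}\frac{j-l}{i+l}.$$
Because $N$ divides $i$ and $j$, the first factor has positive 2-adic valuation and the others have valuation zero. The case $d<0$ is symmetric. So every term with $d\ne0$ has a coefficient divisible by $2^{t+1}$. By (7.1), such a term lies in $\mathfrak m^{c+3t+3}\subset\mathfrak m^{a+b+1}\subset\mathfrak a$.

By (7.1) again, the term with $d=0$ is a unit multiple of
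$$x^{i+t}y^{j+t}(x+y)^t\equiv x^ay^b\pmod{\mathfrak a}.$$
Thus $x^ay^b\in(x^{a+1},y^{b+1})$. This is impossible, since $x,y$ is a regular sequence. □
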